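# Growth Rates of Depth Restricted Uniform Interpolants for Description Logic Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(\Sigma,n)$-uniform interpolant of a concept under an ontology is an $\mathcal{ALC}(\Sigma)$ consequence that entails all $\mathcal{ALC}(\Sigma)$ consequences of role depth at most $n$. Jung, Kołodziejski, and Wolter showed that role inclusions and number restrictions can each make its size non-elementary in $n$. We ask which growth rates are possible, and classify them for $\mathcal{ALCHQ}$ ontologies and concepts and finite $\Sigma$. The minimal DAG size is (i) bounded, (ii) between linear and polynomial, (iii) a $k$-fold exponential of $\Theta(n^d)$ or $\Theta(n^d\log n)$, or (iv) a tower of height $\alpha n\pm O(1)$ for a rational $\alpha\in(0,1]$. It is decidable whether the growth is superpolynomial, and if so, the rate is computable. All these rates occur in $\mathcal{ALCQ}$. In $\mathcal{ALCH}$, the size is bounded, linear, or a tower of height $n\pm O(1)$.

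## 1. Introduction

A uniform interpolant summarizes what a concept or an ontology says about a signature $\Sigma$; see [2] for applications in description logics (DLs). Such a summary need not exist, and a standard remedy is to preserve only the consequences of role depth at most $n$. For finite $\Sigma$, the resulting $(\Sigma,n)$-uniform interpolants always exist. Approximations of this kind have been used to decide the existence of uniform interpolants of ontologies [3] and to construct modal separators of fixpoint formulae [4].

Jung, Kołodziejski, and Wolter [1, Theorems 3 and 7] found that these approximations can be very expensive. For the concept $\exists r.\top$ under $\{r\sqsubseteq s,r\sqsubseteq s'\}$ with $\Sigma=\{s,s'\}$, their size is at least $\mathrm{Tower}(n-2)$. The same holds for $(\le1\,r.\top)$ and a suitable signature. A related example with nominals is given in [5]. Otherwise, work on the size of interpolants has concentrated on worst-case bounds in the size of the input [5, 6]. Such bounds do not say what another level of depth costs for a given ontology.

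The aim of this paper is to answer that question. *For a fixed ontology, concept, and signature, how can the size of $(\Sigma,n)$-uniform interpolants grow with $n$, and can the rate be determined from the input?* To our knowledge, this has not been studied. We classify the growth of DAG size for $\mathcal{ALCHQ}$, which contains both DLs of [1], and compute the rate whenever it is superpolynomial. The two DLs turn out to behave very differently. In $\mathcal{ALCH}$, nothing lies between linear size and a tower of height $n$. In $\mathcal{ALCQ}$, every level of the exponential hierarchy occurs, as do $2^{\Theta(n\log n)}$ and towers of height $2n/3$. Rates such as $n^{\log n}$, $2^{\sqrt n}$, and $\mathrm{Tower}(\log n)$ never occur.

The idea is that role inclusions and number restrictions let a concept demand that certain successors be bisimilar. An interpolant has to check only some of these demands, since others are guaranteed by the ontology or do not affect the concept. We identify the checks that matter. If the successors being compared have $N$ possible shapes, then a check costs either $\log N$ or $N$, up to a polynomial, and we can decide which. The numbers $N$ satisfy a system of recurrences in $n$, whose solutions we classify.

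We build on several earlier ideas. Mosaics, that is, sets of types realized in bisimilar nodes, are used in [1, 7, 8]. We treat them as states of a tree automaton with equality tests between siblings, and count trees per state up to a threshold, as in emptiness tests for such automata [9, 10]. Our lower bounds generalize the pigeonhole argument of [1], and our upper bound uses hashing by random parities [11]. For regular languages of ranked trees, Mestel [12] proves a related trichotomy between polynomial, exponential, and doubly exponential growth of antichains by height.

## 2. Preliminaries

We use standard DL syntax and semantics [13]. $\mathcal{ALCQ}$ concepts are built from $\top$ and concept names using $\neg$, $\sqcap$, and $(\ge m\,r.C)$. In $\mathcal{ALC}$ concepts, $m$ is always $1$. An $\mathcal{ALCHQ}$ ontology is a finite set of $\mathcal{ALCQ}$ concept inclusions and role inclusions $r\sqsubseteq s$.

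An *instance* consists of an $\mathcal{ALCHQ}$ ontology $\mathcal O$, an $\mathcal{ALCQ}$ concept $C_0$, and a finite signature $\Sigma$. It is an *$\mathcal{ALCQ}$ instance* if it has no role inclusions, and an *$\mathcal{ALCH}$ instance* if all its concepts are in $\mathcal{ALC}$. A *consequence* is an $\mathcal{ALC}(\Sigma)$ concept $E$ with $\mathcal O\models C_0\sqsubseteq E$. Following [1], a *$(\Sigma,n)$-uniform interpolant* is a consequence $U$ such that $\mathcal O\models U\sqsubseteq E$ for all consequences $E$ of role depth at most $n$. The role depth of $U$ itself is not restricted.

Let $u(n)$ be the least DAG size, that is, number of distinct subconcepts, of a $(\Sigma,n)$-uniform interpolant. The function $u$ is non-decreasing. Throughout, constants may depend on the instance, and logarithms are binary. Put $\exp_0(z)=z$, $\exp_{k+1}(z)=2^{\exp_k(z)}$, and $\mathrm{Tower}(k)=\exp_k(1)$. We write $f(n)=\mathrm{Tower}(\alpha n\pm O(1))$ if, for some constant $c$ and all large $n$, $f(n)$ lies between $\mathrm{Tower}(\lfloor\alpha n\rfloor-c)$ and $\mathrm{Tower}(\lfloor\alpha n\rfloor+c)$.

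A *theory* is the set of all $\mathcal{ALC}(\Sigma)$ concepts true at some element of some interpretation. The *label* of a theory $x$ is its set of concept names. For a role $r\in\Sigma$, let $x_r$ be the set of theories $y$ with $\exists r.D\in x$ for all $D\in y$. Members of the sets $x_r$ are the *successors* of $x$. We use the following standard facts about canonical models [14].

- $\exists r.D\in x$ iff $D$ belongs to some member of $x_r$.
- A theory is determined by its label and the sets $x_r$. Every choice of a label and of finite sets $x_r$ gives a theory.
- If an element of an $\omega$-saturated interpretation has theory $x$, then the theories of its $r$-successors are exactly the members of $x_r$.

The restriction $x|n$ of $x$ to role depth at most $n$ is an *$n$-theory*. There are finitely many $n$-theories, and each is defined by a single concept of role depth at most $n$. We put $(x|(n+1))_r=\{y|n : y\in x_r\}$. The facts above also hold for $(n+1)$-theories, with $n$-theories as successors.

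Two theories *agree on* a concept $U$ if they contain the same subconcepts of $U$. For $x$ and $x'$ this holds whenever they have the same label and, for each $r$, the same subconcepts of $U$ occur in $\bigcup x_r$ and in $\bigcup x'_r$.

## 3. Growth Rates

This section proves our main result.

**Theorem 1.** *For every instance, exactly one of the following holds:*

1. *$u$ is bounded;*
2. *$n-O(1)\le u(n)\le n^{O(1)}$;*
3. *$u(n)=\exp_k(\Theta(n^d\log^e n))$ for integers $k,d\ge1$ and $e\in\{0,1\}$;*
4. *$u(n)=\mathrm{Tower}(\alpha n\pm O(1))$ for a rational $\alpha\in(0,1]$.*

*Given an instance, one can decide whether Case 3 holds and whether Case 4 holds, and compute their parameters.*

Fix an instance. We assume that $\mathcal O$ is satisfiable, since otherwise $u$ is bounded. We first attach mosaics to theories and count theories by mosaic. We then show that certain of these counts determine $u$.

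### 3.1. Mosaics

Let $\mathsf{sub}$ consist of the subconcepts of $\mathcal O$ and $C_0$ and the concept names in $\Sigma$, closed under single negation. A *type* is the set of members of $\mathsf{sub}$ true at some element of a model of $\mathcal O$. The set of types is computable.

For a theory or $n$-theory $x$, its *mosaic* $\mathsf{mos}(x)$ is the set of types of elements satisfying $x$ in models of $\mathcal O$. We call $x$ *consistent* if $\mathsf{mos}(x)\neq\emptyset$. A nonempty mosaic is *accepting* if one of its types contains $C_0$, and *rejecting* otherwise. By compactness, every theory $x$ satisfies $\mathsf{mos}(x)=\mathsf{mos}(x|n)$ for all large $n$.

Let $K$ be $2$ plus the sum of the numbers $m$ over all $(\ge m\,r.E)\in\mathsf{sub}$, and let $B=K2^{|\Sigma|}$. For a nonempty set $R$ of roles from $\Sigma$ and a set $M$ of types, the *cell* $(R,M)$ of $x$ consists of the successors $y$ with
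$$\{r : y\in x_r\}=R\quad\text{and}\quad\mathsf{mos}(y)=M.$$
A cell is *full* if it has at least $K$ elements. The *profile* of $x$ consists of its label and its cell sizes, truncated at $K$.

**Lemma 2.** *Let $x$ be a theory or an $(n+1)$-theory.*

*(i) If $x$ is consistent, then so are its successors.*

*(ii) $\mathsf{mos}(x)=\delta(P)$, where $P$ is the profile of $x$ and $\delta$ is a computable function that depends only on the instance.*

*(iii) Let $x$ be a theory, and let $f$ map its successors to a finite set of theories with $\mathsf{mos}(y)\subseteq\mathsf{mos}(f(y))$. If $x'$ has the label of $x$ and $x'_r=f[x_r]$ for all $r$, then $\mathsf{mos}(x)\subseteq\mathsf{mos}(x')$.*

*Proof.* Let $t$ be a type whose concept names from $\Sigma$ form the label of $x$. A *witness* for $t$ is a family of triples $(t_i,y_i,R_i)$, where $t_i\in\mathsf{mos}(y_i)$ and $R_i$ is a set of roles closed under the role inclusions, such that:

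- $x_r=\{y_i : r\in R_i\}$ for every $r\in\Sigma$;
- a concept $(\ge m\,r.E)\in\mathsf{sub}$ is in $t$ iff at least $m$ indices $i$ satisfy $r\in R_i$ and $E\in t_i$.

We claim that $t\in\mathsf{mos}(x)$ iff $t$ has a witness. If $t\in\mathsf{mos}(x)$, realize $t$ and $x$ at an element of an $\omega$-saturated model and read off a witness from its successors. Conversely, take disjoint models of $\mathcal O$ with elements $d_i$ realizing $t_i$ and $y_i$. Add a root that satisfies the concept names in $t$ and is joined to $d_i$ by the roles in $R_i$. The root realizes $t$ and $x$. Since $t$ is a type, the result is a model of $\mathcal O$.

The claim gives (i). Replacing each successor $y_i$ by $f(y_i)$ gives (iii).

For (ii), let $x'$ have the profile of $x$, and take a witness for $t$ at $x$. For each $(\ge m\,r.E)\in\mathsf{sub}$, mark $m$ of the indices it counts, or all of them if there are fewer. Fewer than $K$ indices are marked. Unmarked indices can be deleted or duplicated without affecting the second condition.

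We transfer the witness to $x'$, keeping the indices with $R_i\cap\Sigma=\emptyset$ and treating the others cell by cell. For a cell that is not full, use a bijection with the corresponding cell of $x'$. For a full cell, map the elements that carry a marked index injectively to the cell of $x'$, together with all their indices. Some element of the cell carries no marked index. Give copies of its indices to every remaining element of the cell of $x'$, and discard the other indices. This yields a witness at $x'$.

Finally, a witness can be reduced to its marked indices and one index for each pair $(r,y)$ with $y\in x_r$. Hence its existence can be decided from $P$. ∎

A *class* is the mosaic of a consistent theory. Let $L_M$ be the set of theories with mosaic $M$. We call a class $M$ *finite* or *infinite* according to the size of $L_M$.

From now on, profiles have no elements in cells $(R,\emptyset)$. Let $|P|_M$ be the sum over $R$ of the truncated sizes of the cells $(R,M)$ in $P$, so $|P|_M\le B-2$. We call $P$ *feasible* if $|P|_M\le|L_M|$ for all $M$. Equivalently, some theory has profile $P$.

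Draw an *edge* $M\to M'$ between classes if some theory in $L_M$ has a successor in $L_{M'}$. The edge is *wide* if some theory in $L_M$ has a full cell $(R,M')$. A class is infinite iff it has an edge to an infinite class. Indeed, finitely many possible successors give only finitely many theories, while a feasible profile that uses an infinite class has infinitely many realizations.

### 3.2. Layers

We next approximate all consistent theories by finite sets of theories. Suppose that a nonempty set of types is, for every $n$, contained in the mosaic of some $n$-theory. By König's lemma and compactness, it is then contained in a class. We can therefore fix $c$ such that the mosaic of every consistent $c$-theory is contained in a class.

Let $Y_0$ contain one theory from $L_M$ for each $\subseteq$-maximal class $M$. Let $Y_{j+1}$ be the set of consistent theories with all successors in $Y_j$. Put
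$$N_M(j)=|Y_j\cap L_M|.$$
For consistent $x$, choose $\rho_0(x)\in Y_0$, depending only on $x|c$, whose mosaic contains $\mathsf{mos}(x|c)$. Let $\rho_{j+1}(x)$ have the label of $x$ and the successor sets $\rho_j[x_r]$.

**Lemma 3.**

*(i) For consistent $x$, we have $\rho_j(x)\in Y_j$, $\mathsf{mos}(x)\subseteq\mathsf{mos}(\rho_j(x))$, and $\rho_{j+1}(x)|j=x|j$.*

*(ii) On $Y_j$, the map $y\mapsto y|(j+c)$ is injective and preserves mosaics.*

*(iii) $N_M(j)$ tends to $|L_M|\in\mathbb N\cup\{\infty\}$, and $N_M(j')\ge N_M(j)$ whenever $j'>j+c$.*

*(iv) If $U$ is a $(\Sigma,n)$-uniform interpolant, $y\in Y_j$, and $j+c\le n$, then $U\in y$ iff $\mathsf{mos}(y)$ is accepting.*

*Proof.* Part (i) follows by induction from Lemma 2.

For $j=0$, Part (ii) holds because the members of $Y_0$ have distinct maximal classes as mosaics. In the inductive step, restriction is injective on $Y_j$ and preserves mosaics. It is therefore injective on $Y_{j+1}$ and preserves profiles, so Lemma 2(ii) applies.

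For (iii), suppose that $x$ is consistent, $\mathsf{mos}(x|n)=\mathsf{mos}(x)$, and $j'>n$. By (i),
$$\mathsf{mos}(x)\subseteq\mathsf{mos}(\rho_{j'}(x))\subseteq\mathsf{mos}(\rho_{j'}(x)|n)=\mathsf{mos}(x).$$
Thus $\rho_{j'}$ maps any given finite subset of $L_M$ injectively into $Y_{j'}\cap L_M$ once $j'$ is large. For the subset $Y_j\cap L_M$, Part (ii) shows that $j'>j+c$ suffices.

For (iv), a theory with accepting mosaic contains all consequences. If $\mathsf{mos}(y)$ is rejecting, then by (ii) the negation of the concept defining $y|(j+c)$ is a consequence. Under $\mathcal O$ it follows from $U$, so $U\notin y$. ∎

Fix $j_0$ such that, for all $j\ge j_0$, we have $N_M(j)=|L_M|$ for finite classes and $N_M(j)\ge2B$ for infinite ones.

Let $\nu_{P,M}(N)$ be the number of ways to fill the cells $(R,M)$ with disjoint subsets of an $N$-element set, with truncated sizes as in $P$. By Lemma 2(ii),
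$$N_M(j+1)=\sum_{P:\,\delta(P)=M}\ \prod_{M'}\nu_{P,M'}(N_{M'}(j)).\tag{1}$$
With $q=|P|_M$, the function $\nu=\nu_{P,M}$ has the following properties.

- $\nu(N)=0$ iff $N<q$. If $q=0$ then $\nu(N)=1$, and if $q=1$ then $\nu(N)=N$.
- If $q\ge2$ and $N\ge B$, then $\nu(N)\ge\binom Nq>N$.
- If no cell $(R,M)$ is full, then $\nu(N)=\Theta(N^q)$. Otherwise, $2^{N-B}\le\nu(N)\le2^{|\Sigma|N}$ for $N\ge B$.

For $j\ge j_0$, the nonzero terms of (1) are those with $P$ feasible. Hence every edge $M\to M'$ between infinite classes satisfies, for $j\ge j_0$,
$$N_M(j+1)\ge N_{M'}(j),\qquad\text{and}\qquad N_M(j+1)\ge2^{N_{M'}(j)-B}\ \text{ if it is wide.}\tag{2}$$

Say that a function has *order* $(k,d,e)$ if it is $\exp_k(\Theta(n^d\log^e n))$. Here either $k=e=0$ and $d\ge0$, or $k,d\ge1$ and $e\in\{0,1\}$. The next two lemmas follow from an analysis of (1), given in the appendix.

**Lemma 4.** *The classes, their sizes $|L_M|\in\mathbb N\cup\{\infty\}$, the feasible profiles, the edges, and the wide edges are computable.*

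**Lemma 5.** *Let $M$ be an infinite class. Let $\alpha$ be the largest proportion of wide edges on a simple cycle of infinite classes reachable from $M$. If $\alpha>0$, then $N_M(n)=\mathrm{Tower}(\alpha n\pm O(1))$. If $\alpha=0$, then $N_M$ has an order, and this order is computable.*

### 3.3. Critical Classes

We now single out the classes whose members an interpolant has to compare.

A *context* $\kappa=(P,R)$ consists of a feasible profile and a nonempty set of roles from $\Sigma$. For an infinite class $M$, let $\kappa(M)$ be the value of $\delta$ after adding one element to the cell $(R,M)$ of $P$. This value is empty or an infinite class. Put $\kappa(\emptyset)=\emptyset$. Let $\Gamma$ be the finite set of all compositions of these maps, including the identity. They preserve $\subseteq$ by Lemma 2(iii).

For classes $M,M'$, write $M\preceq M'$ if either $M=M'$, or both are infinite, $M\subseteq M'$, and there is no $\gamma\in\Gamma$ with $\gamma(M)$ rejecting and $\gamma(M')$ accepting. Intuitively, it does no harm to mistake $M$ for $M'$.

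The relation $\preceq$ is transitive, since the maps in $\Gamma$ preserve $\subseteq$. Related classes are both accepting or both rejecting. As $\Gamma$ is closed under composition, we also have the following.

**(Replacement)** Let $x$ be consistent with finitely many successors. Let $x'$ result from replacing a successor $y$ by a non-successor $y'$ with $\mathsf{mos}(y)\preceq\mathsf{mos}(y')$. Then $\mathsf{mos}(x)\preceq\mathsf{mos}(x')$.

Again let $x$ be consistent with finitely many successors, and let $y\neq y'$ be successors in the same infinite class $M$. A *merge at $M$* replaces $y'$ by $y$ in every $x_r$, giving a theory $x'$. The merge is *wide* if the cell of $y'$ has more than $K$ elements. By Lemma 2(iii), $\mathsf{mos}(x)\subseteq\mathsf{mos}(x')$, and both are infinite classes.

We call $M$ *critical* if some merge at $M$ has $\mathsf{mos}(x)\not\preceq\mathsf{mos}(x')$, and *strongly critical* if some wide merge does. The profiles of $x$ and $x'$ depend only on the label, the cells of $y$ and $y'$, and the cell sizes of $x$ truncated at $K+1$. Both properties are therefore decidable by Lemma 4. For $j\ge j_0$, put
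$$F(j)=\max\big(\{1\}\cup\{\log N_M(j) : M\text{ critical}\}\cup\{N_M(j) : M\text{ strongly critical}\}\big).$$

**Lemma 6.** *There is a constant $c'$ with $u(n)\ge F(n-c')-c'$ for all large $n$.*

*Proof.* Let $M$ be critical. Fix a witnessing merge and a composition $\gamma$ of $h$ contexts that maps the mosaic before the merge to a rejecting class and the mosaic after it to an accepting class. Let $j\ge j_0$ and $n\ge j+1+h+c$. Let $U$ be a $(\Sigma,n)$-uniform interpolant with $m$ subconcepts.

We claim that no $x,x'\in Y_{j+1}$ with these two mosaics agree on $U$. Suppose they do, and let $(P,R)$ be the first context applied in $\gamma$. Realize $P$ with successors from $Y_{j+1}\setminus\{x,x'\}$. This is possible by the choice of $j_0$, since $x$ and $x'$ lie in infinite classes. Adding $x$, respectively $x'$, as a successor for the roles in $R$ gives two members of $Y_{j+2}$ that agree on $U$. After $h$ such steps, we have two members of $Y_{j+1+h}$ that agree on $U$, one with rejecting and one with accepting mosaic. This contradicts Lemma 3(iv).

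If $N_M(j)>2^m$, then two distinct $y,y'\in Y_j\cap L_M$ agree on $U$. Reproduce the fixed merge with these $y,y'$ and with the other successors from $Y_j$, using the cell sizes truncated at $K+1$. This needs at most $2B$ theories from each class. The resulting $x,x'$ agree on $U$, contrary to the claim. Hence $m\ge\log N_M(j)$.

Now let the fixed merge be wide, and suppose that $N_M(j)\ge m+2B$. Choose $V\subseteq Y_j\cap L_M$ with $|V|\le m$ such that every subconcept of $U$ occurring in a member of $Y_j\cap L_M$ occurs in a member of $V$. Reproduce the merge with successors from $Y_j\setminus V$, and add $V$ to the cell $(R,M)$ of $y'$. This cell is full before and after the merge, so neither profile changes.

For $r\notin R$, we have $x_r=x'_r$. For $r\in R$, both sets contain $V$ and differ only within $Y_j\cap L_M$. So again $x,x'$ agree on $U$, a contradiction. Hence $m>N_M(j)-2B$ for strongly critical $M$. ∎

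### 3.4. Construction of Interpolants

The lower bound is tight up to a polynomial, a factor $n$, and a shift of the argument.

**Lemma 7.** *There is a constant $c'$ with $u(n)\le n\,(2F(n+c'))^{c'}$ for all large $n$.*

*Proof.* Let $\mathcal S$ consist of the finite classes, the critical classes, and all classes reachable from them. Let $\mathcal W\subseteq\mathcal S$ consist of the finite classes, the strongly critical classes, and the targets of wide edges starting in $\mathcal S$. By (2) and Lemma 3(iii), for every sufficiently large constant $c'$ and all $j\le n+1$,
$$\log(1+N_M(j))=O(F(n+c'))\ \text{ for }M\in\mathcal S,\qquad N_M(j)=O(F(n+c'))\ \text{ for }M\in\mathcal W.\tag{3}$$
Call a quantity *small* if it is bounded by a fixed polynomial in $F(n+c')$.

A concept $D$ *represents* $V\subseteq Y_j$ if, for every consistent $x$, we have $D\in x$ iff $\rho_j(x)\in V$. Representation commutes with Boolean operations, and on $Y_{j+1}$ concept names represent tests of the label. If $D$ represents $V\subseteq Y_j$, then $\exists r.D$ represents $\{x\in Y_{j+1} : x_r\cap V\neq\emptyset\}$.

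For $j=0,\dots,n+1$, we construct the following.

**(Estimate)** A map $\mu$ from $Y_j$ to classes with $\mathsf{mos}(y)\preceq\mu(y)$, where equality holds unless both sides are outside $\mathcal S$. Each set $\mu^{-1}(M)$ is represented by a concept $I_M$.

**(Code)** A small number of concepts, called *bits*, representing subsets of $Y_j$. These subsets distinguish any two members of $Y_j$ whose mosaics lie in $\mathcal S$.

**Inductive Base.** Since $\rho_0(x)$ depends only on $x|c$, every subset of $Y_0$ is represented by a concept. Take $\mu=\mathsf{mos}$ and one bit for each member of $Y_0$.

**Inductive Step.** Given $x\in Y_{j+1}$, we transform it in three stages and let $\mu(x)$ be the mosaic of the result.

First, replace each successor $y$ with $\mu(y)\neq\mathsf{mos}(y)$ by a new theory from the infinite set $L_{\mu(y)}$. By (Replacement), the mosaic moves up in $\preceq$.

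Second, for each $M\notin\mathcal S$, merge all successors in $L_M$ into one. Since $M$ is not critical, the mosaic again moves up in $\preceq$.

Third, consider each $M\in\mathcal S\setminus\mathcal W$. If a cell $(R,M)$ is full, we may *insert* any $y\in L_M$ into the sets $x_r$ with $r\in R$. When $y$ is not a successor, this preserves the profile. Otherwise, it amounts to adding a new $y'$ to the full cell and merging $y'$ into $y$ by a wide merge. Since $M$ is not strongly critical, insertions move the mosaic up in $\preceq$.

Put $H=B+|\Sigma|$ and $\ell=H^{|\Sigma|+1}$. Choose the least $i\in\{0,\dots,|\Sigma|\}$ such that no number $|x_r\cap L_M|$ lies in $[H^i,H^{i+1})$. Call $r$ *light* if this number is below $H^i$, and *heavy* otherwise. Let $R^*$ be the set of heavy roles. If it is empty, do nothing.

Otherwise, note that $H^{i+1}=BH^i+|\Sigma|H^i$. So each heavy $r$ has at least $B$ successors in $L_M$ that belong to no light role. Hence there is a full cell $(R_r,M)$ with $r\in R_r\subseteq R^*$. Insert $K$ new theories using each of these cells, so that $(R^*,M)$ becomes full. Then use that cell to insert every successor in $L_M$ into all heavy roles.

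This defines $\mu(x)$, and $\mathsf{mos}(x)\preceq\mu(x)$. If the first or second stage changes anything, then both $x$ and the result have a successor with mosaic outside $\mathcal S$. If the third does, then both have a full cell for a class outside $\mathcal W$. In either case, $\mathsf{mos}(x)$ and $\mu(x)$ are both outside $\mathcal S$, as required.

The profile of the result, and hence $\mu(x)$, is determined by the label of $x$ and the following data:

- (a) for $M\notin\mathcal S$, the roles $r$ such that $\mu(y)=M$ for some $y\in x_r$;
- (b) for $M\in\mathcal W$, the sizes of the cells $(R,M)$ of $x$, truncated at $K$;
- (c) for $M\in\mathcal S\setminus\mathcal W$ and each set $R$ of roles, the size of $\bigcup_{r\in R}x_r\cap L_M$, truncated at $\ell$.

Indeed, (c) determines the light roles and the exact sizes of their unions. Inclusion–exclusion then gives, for each nonempty set $R$ of light roles, the number of successors in $L_M$ whose light roles are exactly $R$. This is the final size of the cell $(R\cup R^*,M)$. The only other nonempty cell for $M$ is $(R^*,M)$, which is full if $R^*\neq\emptyset$.

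To compute these data, we use the following *tests*, where a literal is a bit or a negated bit of level $j$:

- the concept names in $\Sigma$;
- all $\exists r.(I_M\sqcap D)$, where $D$ is a possibly empty conjunction of at most $\ell$ literals;
- all $\exists r.(I_M\sqcap D_y)$, where $M\in\mathcal W$, $y\in Y_j\cap L_M$, and $D_y$ is the conjunction of the literals describing the code of $y$.

By (3), the number of tests is small. The data (a) are given by tests with $D=\top$. The third kind of test finds the cell of each $y\in Y_j\cap L_M$, so (b) requires only counting up to the constant $K$. For (c), a set of bit strings has at least $q\ge1$ elements iff its projection to some set of fewer than $q$ coordinates does. For $q\le\ell$, these projections are given by the second kind of test. Thus each new $I_M$ is a small Boolean formula in the tests.

The tests also distinguish any $x\neq x'$ in $Y_{j+1}$ with mosaics in $\mathcal S$. This is clear if their labels differ. Otherwise, we may assume that there is $y\in x_r\setminus x'_r$, and its class $M$ lies in $\mathcal S$. If $M\in\mathcal W$, use $D_y$. If not, then $x'$ has no full cell for $M$, so $|x'_r\cap L_M|<B\le\ell$. Hence some conjunction of at most $\ell$ literals holds of $y$ and of no member of $x'_r\cap L_M$.

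Using the tests themselves as new bits would increase the number of bits polynomially at every level, so we compress them. Suppose that $N\ge2$ theories have to be distinguished. The parity of a random subset of the tests distinguishes a given pair with probability $1/2$. By the union bound, some $2\lceil\log N\rceil$ parities distinguish all pairs. We take these as the new bits. By (3), their number is $O(F(n+c'))$, independently of $j$. Each has a Boolean formula of size quadratic in the number of tests. This completes the inductive step.

Let $U$ be the disjunction of the concepts $I_M$ of level $n+1$ with $M$ accepting. For consistent $x$, we have $U\in x$ iff $\mathsf{mos}(\rho_{n+1}(x))$ is accepting. By Lemma 3(i), this holds whenever $\mathsf{mos}(x)$ is accepting, so $U$ is a consequence. If it holds, then $\rho_{n+1}(x)$ contains all consequences, so $x$ contains those of role depth at most $n$. Thus $U$ is a $(\Sigma,n)$-uniform interpolant. Each level adds a small number of subconcepts, which gives the bound. ∎

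It remains to exclude unbounded sublinear growth.

**Lemma 8.** *If $u$ is unbounded, then $u(n)\ge n-O(1)$.*

*Proof.* Let the *$0$-colour* of a consistent theory $x$ be $\mathsf{mos}(x)$, and let its *$(m+1)$-colour* be $(\mathsf{mos}(x),x|m)$. We claim that $Y_{j_0+m}$ contains either all theories of a given $m$-colour or at least $B$ of them. For $m=0$, this is the choice of $j_0$.

For the step, refine the cells by the $m$-colours of the successors. The label and the sizes of the refined cells, truncated at $K$, determine the $(m+1)$-colour. Suppose that $x\notin Y_{j_0+m+1}$ is consistent. By induction, its truncated refined cell sizes can be reproduced within $Y_{j_0+m}$. Some successor of $x$ lies outside $Y_{j_0+m}$, so its colour has at least $B$ members there. We need between $1$ and $B-2$ of these, so there are at least $B$ choices. This proves the claim.

Let $U$ be a $(\Sigma,n)$-uniform interpolant of role depth $m$ with $j_0+m+1+c\le n$. Let $x$ be consistent with $U\in x$. By the claim, some $y\in Y_{j_0+m+1}$ has the same mosaic and $m$-theory as $x$. Then $U\in y$, and this mosaic is accepting by Lemma 3(iv). Hence $x$ contains all consequences. So $U$ is a $(\Sigma,n')$-uniform interpolant for every $n'$, and $u$ is bounded. The lemma follows because DAG size is at least role depth. ∎

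*Proof of Theorem 1.* By Lemma 5, the function $F$ is polynomially bounded, has an order $(k,d,e)$ with $k\ge1$, or is $\mathrm{Tower}(\alpha n\pm O(1))$ for a rational $\alpha\in(0,1]$. The alternative and its parameters are computable, since the critical and strongly critical classes are. Lemmas 6 and 7 transfer each alternative to $u$. Lemma 8 splits the first into Cases 1 and 2. ∎

We add a remark on concepts written as words. Each concept of level $j+1$ above is obtained by substituting concepts of level $j$ into a small expression. The word length of $U$ is therefore $(2F(n+c'))^{O(n)}$. So minimal word length has the same rate as $u$ in Case 4 and in Case 3 with $k\ge2$, and is at most $2^{n^{O(1)}}$ otherwise. In particular, whether the growth is elementary does not depend on the representation.

## 4. Role Inclusions

Without number restrictions, almost all rates in Theorem 1 disappear. The example of [1] is as cheap as any superlinear $\mathcal{ALCH}$ instance, up to an additive constant in the height of the tower.

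**Theorem 9.** *For every $\mathcal{ALCH}$ instance, $u(n)$ is bounded, $\Theta(n)$, or $\mathrm{Tower}(n\pm O(1))$. All three cases occur.*

*Proof.* If no class is critical, then $F=1$, and Lemmas 7 and 8 give one of the first two cases.

In $\mathcal{ALCH}$, any index of a witness can be duplicated. Hence adding members of $L_{M'}$ to a nonempty cell $(R,M')$ of a theory with finitely many successors does not shrink its mosaic. By Lemma 2(iii), it does not enlarge it either. So every edge to an infinite class is wide, and Lemma 5 gives $\alpha=1$ for every infinite class. If some class is critical, Lemmas 6 and 7 yield the third case.

The first case occurs for $C_0=\top$, and the third by [1, Theorem 3]. For the second, take $\mathcal O=\{A\sqsubseteq A'\sqcap\forall r.A\}$, $C_0=A$, and $\Sigma=\{A',r\}$. The concepts $U_0=A'$ and $U_{n+1}=A'\sqcap\forall r.U_n$ are $(\Sigma,n)$-uniform interpolants of linear size. Role depth $n$ is needed to distinguish an $r$-path labelled $A'$ throughout from one on which $A'$ first fails at distance $n$. ∎

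Recognizing the expensive case is at least as hard as deciding interpolant existence.

**Theorem 10.** *Whether $u$ is elementary is decidable for all instances, and 2ExpTime-hard already for $\mathcal{ALCH}$ instances.*

*Proof.* Decidability follows from Theorem 1. Given an $\mathcal{ALCH}$ ontology $\mathcal O$, $\mathcal{ALC}$ concepts $C,D$, and a finite $\Sigma$, it is 2ExpTime-hard to decide whether some $\mathcal{ALC}(\Sigma)$ concept $E$ satisfies $\mathcal O\models C\sqsubseteq E$ and $\mathcal O\models E\sqsubseteq D$ [7]. With fresh $A,r,s,s'$, put
$$\mathcal O'=\mathcal O\cup\{r\sqsubseteq s,\ r\sqsubseteq s',\ A\sqsubseteq(C\sqcap\exists r.\top)\sqcup\neg D\},$$
$C_0=A\sqcap C\sqcap\exists r.\top$, and $\Sigma'=\Sigma\cup\{A,s,s'\}$. If $E$ exists, then $A\sqcap E$ is equivalent to $C_0$ under $\mathcal O'$, so $u$ is bounded.

Otherwise, there are $\Sigma$-bisimilar elements $d,d'$ of models of $\mathcal O$ that satisfy $C$ and $\neg D$, respectively [1, Lemma 1]. We may assume that the models are disjoint, that $d,d'$ have no incoming edges, and that the fresh symbols are empty. Take $\mathrm{Tower}(n-1)$ many $s$-trees that are pairwise distinguished by $\mathcal{ALC}(\{s\})$ concepts of role depth at most $n-1$. Make them models of $\mathcal O'$ by identifying each node with an element of its own copy of a model of $\mathcal O$.

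Suppose that a $(\Sigma',n)$-uniform interpolant $U$ has fewer than $\mathrm{Tower}(n-2)$ subconcepts. Then two of the roots, $e$ and $e'$, agree on $U$. Put $d,d'$ into $A$, join $d$ to $e$ by $r,s,s'$, and join $d'$ to $e$ by $s$ and to $e'$ by $s'$. In this model of $\mathcal O'$, the element $d$ satisfies $C_0$ and agrees with $d'$ on $U$. But $d'$ violates the consequence $\forall s.G\to\exists s'.G$, where $G$ has role depth at most $n-1$ and holds at $e$ but not at $e'$. This is a contradiction. ∎

## 5. Qualified Number Restrictions

With number restrictions, no rate can be removed from Theorem 1.

**Theorem 11.** *Every case of Theorem 1, with every choice of its parameters, occurs for an $\mathcal{ALCQ}$ instance.*

*Proof.* The examples for Cases 1 and 2 in Theorem 9 use no role inclusions.

For the other cases, we first observe that $\mathcal{ALCQ}$ instances have no strongly critical classes. Without role inclusions, each index of a witness can be split into indices with a single role. The proof of Lemma 2(ii) then applies to the sets $x_r\cap L_M$ in place of the cells. So $\mathsf{mos}(x)$ depends only on the label and the sizes of these sets, truncated at $K$. A wide merge changes none of these. Consequently, $F(j)\le1+\log|Y_j|$.

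We use two roles $r,s$ and finitely many concept names, called *sorts*, which the ontology declares to partition the domain. The signature contains all these symbols. Each sort $A$ has one inclusion $A\sqsubseteq D$, with $D$ from the table below. Let $a_A(n)$ be the number of consistent $n$-theories containing $A$. All our sorts will be satisfiable, so $a_A(0)=1$.

| $D$ | meaning | $a_A(n+1)$ |
|---|---|---|
| $\mathsf{Leaf}$ | no successors | $1$ |
| $\mathsf{Pair}(A',A'')$ | exactly one $r$-successor and one $s$-successor, in $A'$ and $A''$ respectively | $a_{A'}(n)\,a_{A''}(n)$ |
| $\mathsf{List}(A')$ | $\mathsf{Leaf}\sqcup\mathsf{Pair}(A',A)$ | $1+a_{A'}(n)\,a_A(n)$ |
| $\mathsf{Set}(A')$ | $\forall r.A'\sqcap\forall s.\bot$ | $2^{a_{A'}(n)}$ |

Given a sort $A$ and the sorts on which it depends, add one more sort $Z$ with $Z\sqsubseteq\mathsf{Set}(A)\sqcap(\le2\,r.\top)$. Let $C_0=Z\sqcap(\le1\,r.\top)$. We claim that, for large $n$,
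$$\log a_A(n-1)\le u(n)\le n\,\big(2+\log a_A(n+O(1))\big)^{O(1)}.\tag{4}$$

By Lemma 3(ii), $|Y_j|$ is at most the number of consistent $(j+c)$-theories. This number is polynomial in $a_A(j+O(1))$, so Lemma 7 gives the upper bound.

If the lower bound fails for an interpolant $U$, then two elements $e,e'$ of sort $A$ agree on $U$ but differ on a concept $G$ of role depth at most $n-1$. A $Z$-element with the single $r$-successor $e$ then agrees on $U$ with a $Z$-element with $r$-successors $e,e'$. The former satisfies $C_0$, while the latter violates the consequence $\exists r.G\to\forall r.G$. This proves (4).

It remains to choose $A$. The sort $\mathsf{List}(\mathsf{Leaf})$ has count $n+1$, pairs give $\Theta(n^d)$, and $\mathsf{Set}$ then gives $2^{\Theta(n^d)}$. The sort $\mathsf{List}(\mathsf{List}(\mathsf{Leaf}))$ has count $2^{\Theta(n\log n)}$, and $d-1$ further applications of $\mathsf{List}$ give $2^{\Theta(n^d\log n)}$. Applying $\mathsf{Set}$ another $k$ times yields $a_A(n)=\exp_{k+1}(\Theta(n^d\log^e n))$. By (4), this realizes Case 3.

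For $\alpha=p/q$, take sorts $A_0,\dots,A_{q-1}$ with indices modulo $q$. Use $\mathsf{Set}(A_{i+1})$ for $p$ of the sorts $A_i$, and $\mathsf{Pair}(A_{i+1},\mathsf{Leaf})$ for the others. Then $a_{A_0}(n)=\mathrm{Tower}(\alpha n\pm O(1))$, which realizes Case 4. ∎

## 6. Conclusion

We have classified the growth of $(\Sigma,n)$-uniform $\mathcal{ALC}$ interpolants in $\mathcal{ALCHQ}$ and shown that superpolynomial rates are computable. Although $\mathcal{ALCH}$ and $\mathcal{ALCQ}$ have the same worst case, the former has three possible rates and the latter has infinitely many.

Our algorithm does not distinguish bounded from polynomial growth, and we have not determined its exact complexity. Nor have we determined the degrees possible in Case 2, or the precise word length below the doubly exponential level. It would also be interesting to add inverse roles or nominals, for which Lemma 2 no longer applies. For nominals, the existence of uniform interpolants is undecidable [5], so further rates may appear.

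## A. Missing Proof Details

**Proof of Lemma 4.** Regard (1) as a map on vectors indexed by the nonempty sets of types. By the properties of $\nu$, the input truncated at $B$ determines the output truncated at $B$.

The numbers of consistent $n$-theories with each mosaic also obey (1), and their values for $n=0$ can be read off from the types. Their truncations thus form a computable, eventually periodic sequence. A nonempty set of types is contained in a class iff, for every $n$, it is contained in the mosaic of an $n$-theory. We can therefore compute the maximal classes, and hence the vector $N(0)$.

By Lemma 3(iii), the truncations of $N(j)$ converge. Iterating until two consecutive ones coincide gives $\min(B,|L_M|)$ for all $M$. This determines the classes, the feasible profiles, and both kinds of edges.

Call a class *large* if it has at least $B$ members. We claim that every cycle of large classes consists of infinite classes. An edge $M\to M'$ with $M'$ large satisfies $|L_M|\ge|L_{M'}|$, so all sizes on the cycle are equal. Suppose they are finite. For an edge $M\to M'$ of the cycle, take a feasible $P$ with $\delta(P)=M$ and $|P|_{M'}\ge1$. It has at least $\nu_{P,M'}(|L_{M'}|)$ realizations, which forces $|P|_{M'}=1$. So $L_M$ consists exactly of the theories obtained from one realization by varying its successor in $L_{M'}$. By induction on $n$, simultaneously for all classes on the cycle, all members of $L_M$ have the same $n$-theory. Then $|L_M|=1$, a contradiction.

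Thus a class is infinite iff it starts an infinite walk through large classes. The finite large classes form an acyclic graph. Their sizes can be computed bottom-up, since the vector of sizes $|L_M|$ is a fixed point of (1). ∎

**Proof of Lemma 5.** We work in the graph of infinite classes reachable from $M$, and with $j\ge j_0$.

*Assume $\alpha>0$.* There are walks from $M$ of every length $n$ with $\alpha n-O(1)$ wide edges. For large $N$, we have $2^{N-B}-2B\ge2^{N-2B}$. Since all counts tend to infinity, applying (2) along such a walk gives $N_M(n)\ge\mathrm{Tower}(\lfloor\alpha n\rfloor-O(1))$.

For the upper bound, (1) gives an integer $\lambda\ge2$ such that each count at $j+1$ is at most the maximum, over its outgoing edges, of $z^\lambda$ for a non-wide edge and $2^{\lambda z}$ for a wide edge. Here $z$ is the count of the target at $j$. Unfolding this inequality from $N_M(n)$ gives a walk of length $n-j_0$.

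Let this walk have $w$ wide edges, and let its longest run of non-wide edges have length $i$. Decomposing the parts before and after this run into simple cycles and simple paths shows that $w\le\alpha(n-i)+O(1)$. Put $\Lambda=\lambda^{i+1}$ and $\psi(z)=2^{\Lambda z}$. Then $N_M(n)\le\psi^{w+1}(z_0)$ for a constant $z_0\ge1$. For $z\ge1$ we have $2\Lambda\psi(z)\le2^{2\Lambda z}$, so
$$N_M(n)\le\exp_{w+1}(2\Lambda z_0).$$
Finally, $2\Lambda z_0\le\mathrm{Tower}(\lfloor\alpha i\rfloor+O(1))$. This gives $N_M(n)\le\mathrm{Tower}(\lfloor\alpha n\rfloor+O(1))$.

*Assume $\alpha=0$.* Orders compare lexicographically and are invariant under shifts of the argument. We use the following rules.

- A sum has the larger order. So does a product, except that degrees add when both factors have $k=0$.
- If $f$ is unbounded of order $(k,d,e)$, then $2^{\Theta(f)}$ has order $(k+1,d,e)$.
- $\sum_{j\le n}f(j)$ has order $(0,d+1,0)$ if $f$ has order $(0,d,0)$, and otherwise has the order of $f$.
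- For unbounded $f$ of order $(k,d,e)$, the product $\prod_{j\le n}f(j)$ has order $(1,1,1)$ if $k=0$, order $(1,d+1,e)$ if $k=1$, and order $(k,d,e)$ if $k\ge2$. The same holds when $j$ ranges over $n,n-p,n-2p,\dots$ for fixed $p$.

We treat the strongly connected components $Q$ bottom-up. If $Q$ has no internal edge, then (1) and the first two rules give the order.

Otherwise, no internal edge is wide. Put $s(j)=\sum_{M'\in Q}N_{M'}(j)$. By (2) and Lemma 3(iii), there is $p$ with $N_{M'}(j+p)\ge s(j)/|Q|$ for all $M'\in Q$. So it suffices to find the order of $s$.

For a feasible $P$ with $\delta(P)\in Q$, let $m_P=\sum_{M'\in Q}|P|_{M'}$. Let $a_P(j)\ge1$ be the product of the factors in its term of (1) that belong to classes outside $Q$. By induction, $a_P$ has a computable order. Put
$$m=\max_P m_P\ge1,\qquad a=\sum_{m_P\ge1}a_P,\qquad b=\sum_{m_P=0}a_P.$$
If $b$ is an empty sum, we ignore it when taking maxima of orders. For a constant $\lambda\ge1$ and all large $j$,
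$$a(j)+b(j)\le s(j+1)\le\lambda a(j)s(j)^m+b(j),\tag{5}$$
$$\lambda s(j+p+1)\ge\max\{s(j)^m,\ a(j+p)s(j)\}.\tag{6}$$

*Case 1: $m\ge2$.* Since $s$ tends to infinity, (6) gives $s(n)\ge\exp_2(\Omega(n))$. By (5), $s(n+1)\ge a(n)+b(n)$ and
$$\log s(n)\le2^{O(n)}\Big(1+\max_{j\le n}\log(a(j)+b(j))\Big).$$
So the order of $s$ is the maximum of $(2,1,0)$ and the orders of $a$ and $b$.

*Case 2: $m=1$ and $a$ is unbounded.* By (5),
$$s(n)\le\Big(O(1)+\sum_{j<n}b(j)\Big)\prod_{j<n}\lambda a(j).$$
Conversely, $s(n+1)\ge b(n)$. Iterating (6) bounds $s(n)$ from below by the product of the values $a(j)/\lambda$ along an arithmetic progression ending at $n-1$. So the order of $s$ is the maximum of the orders of $b$ and $\prod_{j\le n}a(j)$.

*Case 3: $m=1$ and $a$ is bounded.* Then every $a_P$ with $m_P=1$ involves only finite classes, and is a computable constant. On $Q$, the recurrence (1) is therefore linear, with a constant irreducible matrix over $\mathbb N$ and inhomogeneous terms that sum to $b(j)$.

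If some row sum is at least $2$, then the spectral radius exceeds $1$, so the powers of the matrix grow as $2^{\Theta(n)}$. The order of $s$ is then the maximum of $(1,1,0)$ and the order of $b$. Otherwise, the matrix is a cyclic permutation matrix, and $s(j+1)=s(j)+b(j)$. Here $b\neq0$, because $s$ is unbounded. So $s$ has the order of $\sum_{j\le n}b(j)$.

All case distinctions are effective by Lemma 4. ∎
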